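\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\Q}{\mathcal Q}
\newcommand{\PP}{\mathcal P}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ep}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\Kk}{\mathsf K}
\newcommand{\Nn}{\mathsf N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normtwo}[1]{\lVert #1\rVert_2}
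\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}

\title[Confidence sets under response-adaptive design]{Adaptive Confidence Sets for Binary Regression under Unknown Response-Adaptive Designs with Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to constant factors, the smallest $L^2(dx)$ diameter of an honest confidence set for a binary regression function on $[0,1]^d$ when the covariates come from an unknown rule that may react to earlier responses. The $n$ observations arrive in batches of known size $\tau$. Each batch has its own design density $g$, subject only to known bounds $c\le g\le C$ with $0<c<1<C$. Under honesty over a Besov ball of known smoothness $s$ and known radius, the optimal diameter at each fixed smoothness $\beta\ge s$ has order
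\[
\max\bigl\{n^{-\beta/(2\beta+d)},\,(nm)^{-s/(4s+d)}\bigr\},
\qquad m=\min\bigl\{n,\max\{\tau,\,n^{2s/d}\log n\}\bigr\}.
\]
For a single batch, Aronow and Lopatto showed that overlap suffices for adaptation up to $\beta=2s$. This range survives arbitrary feedback if $s\ge d/2$. If $s<d/2$, it survives exactly when the number of batches stays bounded. For $\tau=1$, an honest procedure incurs the loss even when the actual design is independent and uniform.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and overview}

A confidence set for a regression function should cover every function in a large class, and it should be small when the truth is smoother than that class requires. We study how far these aims can be reconciled when little is known about how the covariates were chosen. The observations are pairs $(X_i,Y_i)\in[0,1]^d\times\{0,1\}$, the success probability of $Y_i$ is $f(X_i)$, and size is measured in $L^2(dx)$.

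For independent and identically distributed pairs, the answer involves the estimation and testing rates
\begin{equation}\label{eq:classical}
\eps_n(\beta)=n^{-\beta/(2\beta+d)},\qquad \rho_n(s)=n^{-2s/(4s+d)}=\eps_n(2s).
\end{equation}
A set that is honest at smoothness $s$ can have diameter of order $\eps_n(\beta)$ at smoothness $\beta\ge s$ if and only if $\beta\le2s$. Mukherjee and Sen \cite{MS} obtained this range for an unknown smooth design density $g$. Aronow and Lopatto \cite{AL} proved that the overlap condition $c\le g\le C$ is enough.

Overlap is often enforced in sequential studies, where sampling probabilities change with the outcomes seen so far but are kept within fixed limits. An analyst may know those limits without knowing the sampling rule. The procedure of \cite{AL} never estimates $g$, and its main inequality holds for each admissible density separately. This suggests that the density could change from one observation to the next at no cost. We show that this is correct precisely when $s\ge d/2$, and we find the cost in all other cases.

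\subsection{The feedback obstacle and our contribution}

The classical radius comes from products of residuals at pairs of nearby covariates. The noise in such a product has mean zero, and there are about $n^2$ pairs to draw on. Under feedback, the location of the later covariate can depend on the earlier response. The product then has a bias that overlap does not remove.

Suppose that the design density can be revised after every $\tau$ observations. We prove that the testing rate in \eqref{eq:classical} must be replaced by
\begin{equation}\label{eq:rate}
\rho_{n,\tau}(s)=(nm)^{-s/(4s+d)},\qquad
m=\min\bigl\{n,\max\{\tau,\,n^{2s/d}\log n\}\bigr\}.
\end{equation}
The upper and lower bounds agree up to constants, including the logarithm, for all $s$, $d$, and $\tau$. There are three regimes.
\begin{enumerate}[label=(\alph*)]
\item If $s\ge d/2$, then $\rho_{n,\tau}(s)=\rho_n(s)$, even if the density changes at every step.
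\item If $s<d/2$ and $n/\tau\le n^{1-2s/d}/\log n$, the classical rate is multiplied by $(n/\tau)^{s/(4s+d)}$, a power of the number of batches.
\item If $s<d/2$ and there are more batches than this, the rate no longer depends on $\tau$ and equals
\[
n^{-\frac{s(d+2s)}{d(d+4s)}}(\log n)^{-\frac{s}{d+4s}}.
\]
\end{enumerate}
In regime (c), the largest smoothness to which an honest set can adapt is
\begin{equation}\label{eq:betastar}
\beta^*=s\left(1+\frac{4s^2}{d^2+2sd-4s^2}\right)\in(s,2s).
\end{equation}
For example, when $s=1$ and $d=4$, feedback shrinks the adaptation range from $[1,2]$ to $[1,6/5]$. This happens for any fixed $c<1<C$, however close to one. The estimation rate $\eps_n(\beta)$ remains attainable throughout, so the loss is specific to inference.

\subsection{The key ideas: sequential coercivity and cancellation}

The inequality $\int v^2g\ge c\normtwo v^2$, which drives \cite{AL}, can be applied once per observation. It then gives the contraction of a stochastic approximation scheme. We run this scheme over several resolutions to obtain weights that depend only on present and past covariates. For a residual with coefficient vector $\theta$ in a space of dimension about $D$, the weighted observations take the form
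\[
\widehat\theta=\theta+\Delta+\Nn .
\]
Here $\Nn$ is a martingale of size $\sqrt{D/n}$, and $\Delta$ is a quadrature error, of size $n^{-s/d}$ when $s\le d/2$. The error $\Delta$ is harmless for estimation. However, feedback can align it with $\Nn$, so a quadratic statistic yields a squared radius of order
\begin{equation}\label{eq:heuristic}
\norm\theta^2+D^{-2s/d}+\frac{\sqrt D}{n}+n^{-s/d}\sqrt{\frac Dn}.
\end{equation}
The last two terms cross at $s=d/2$. A statistic built from positive product martingales reduces the last term by a factor $\sqrt{\log n}$.

For the lower bound, we add a much smaller and finer random perturbation to the usual random bumps. The sampling rule slightly favors one sign of the fine perturbation. At each location it chooses the amount of favoritism so that the posterior mean of the total perturbation is exactly zero. With $\tau=1$, the next observation is then predicted to be a uniform covariate with an independent label. The whole sample looks like noise.

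\subsection{Related literature}

Honest $L^2$ confidence sets were developed by Li \cite{Li}, Juditsky and Lambert-Lacroix \cite{JL}, Cai and Low \cite{CL06}, Robins and van der Vaart \cite{RV}, and Bull and Nickl \cite{BN}. From this work we take the strategy of bounding the loss of a pilot estimator on fresh data, the separated parameter spaces, and the reduction to testing. The closest paper is \cite{AL}, which treats $\tau=n$. Our upper bound in regime (b) is a batchwise version of its argument. The upper bounds in regimes (a) and (c), and the lower bounds in regimes (b) and (c), need different arguments.

Inference from adaptively collected data has mostly concerned finite-dimensional targets; see \cite{Hadad,Leiner} for known sampling rules and \cite{ZJM} for batched bandits. For unknown rules in linear models, Deshpande, Mackey, Syrgkanis, and Taddy \cite{DMST} introduced recursively defined decorrelating weights. At a single resolution our recursion is essentially theirs. Passing through several resolutions lets us control the variance and the approximation bias together without a logarithmic loss. Khamaru et al.\ \cite{KDLMW} sharpened the linear theory and proved that adaptive sampling can lengthen confidence intervals. Adaptively chosen covariates with bounded densities also appear in smoothed online learning \cite{HRS,CY}, where the criterion is prediction regret.

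The last term of \eqref{eq:heuristic} resembles the interpolation regime of tolerant testing \cite{KMWB}. Logarithmic gains from going beyond low-order moments are familiar from nonsmooth functional estimation \cite{CL11}. Our lower bound builds on random-sign mixtures \cite{IS} and on the device of perturbing a nuisance function together with the regression function \cite{RTLV}. To handle batches we use Dobrushin's comparison method \cite{Dob,Fol}.

\subsection{Model, function spaces, and main result}

Fix $d\ge1$, $s>0$, $M>0$, $0<c<1<C<\infty$, and an integer $S>s$, which may be arbitrarily large. All of these are known. For $0<\beta<S$, let
\[
\F_\beta=\bigl\{f:[0,1]^d\to[0,1]:\ \norm f_{\mathbb B^\beta_{2,\infty}}\le M\bigr\},
\]
with the wavelet norm recalled in Appendix~\ref{app}. These are the classes used in \cite{AL}, and they decrease in $\beta$. We fix a constant $p_0\in(0,1/2)$ so small that its norm is at most $M/2$ for every $\beta<S$.

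Let $\G$ be the set of probability densities on $[0,1]^d$ with $c\le g\le C$. Given a known integer $1\le\tau\le n$, divide $\{1,\dots,n\}$ into consecutive \emph{batches} of length $\tau$, the last of which may be shorter. Let $\PP_{n,\tau}(f)$ be the set of laws of sequences $(X_i,Y_i)_{i\le n}$ that are adapted to some filtration $(\HH_i)$ and satisfy
\begin{equation}\label{eq:model}
X_i\mid\HH_{i-1}\sim g_i,\qquad
Y_i\mid\HH_{i-1},X_i\sim\operatorname{Bernoulli}(f(X_i)),
\end{equation}
where $g_i$ is an $\HH_{i-1}$-measurable element of $\G$ that does not change within a batch. Thus the rule may use all earlier batches and auxiliary randomness. The densities $g_i$ are not observed.

Fix $\alpha,\alpha'>0$ with $2\alpha+\alpha'<1$, and any sequence $\tau=\tau_n$. Random sets $C_n\subset L^2(dx)$ are \emph{honest} over classes $\mathcal A_n$ if
\[
\liminf_{n\to\infty}\ \inf_{f\in\mathcal A_n}\ \inf_{\Pp\in\PP_{n,\tau}(f)}\Pp(f\in C_n)\ge1-\alpha .
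\]
They have \emph{diameter $O(\delta_n)$} over $\mathcal A_n$ if, for some $K<\infty$,
\[
\limsup_{n\to\infty}\ \sup_{f\in\mathcal A_n}\ \sup_{\Pp\in\PP_{n,\tau}(f)}\Pp\{\diam(C_n)>K\delta_n\}\le\alpha'.
\]

\begin{theorem}\label{thm:main}
In the setting above, put $\delta_n(\beta)=\max\{\eps_n(\beta),\rho_{n,\tau}(s)\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are random balls $C_n$, not depending on $\beta$, that are honest over $\F_s$ and have diameter $O(\delta_n(\beta))$ over $\F_\beta$ for each $\beta\in[s,S)$.
\item For each $\beta\in[s,S)$ there is $c_\beta>0$ such that every sequence $C_n$ that is honest over $\F_s$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{f\in\F_\beta}\ \sup_{\Pp\in\PP_{n,\tau}(f)}
\Pp\{\diam(C_n)\ge c_\beta\delta_n(\beta)\}>\alpha'.
\]
If $\tau=1$, this remains true with the inner supremum restricted to the independent uniform design.
\end{enumerate}
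The constants may depend on $\beta$ and on the fixed parameters, but not on the sequence $\tau_n$.
\end{theorem}

Comparing exponents gives the adaptation range.

\begin{corollary}\label{cor:range}
Let $\tau\asymp n^\gamma$ with $0\le\gamma\le1$, let $\mu=\min\{1,\max\{\gamma,2s/d\}\}$, and let $\beta\in[s,S)$. Sets that are honest over $\F_s$ with diameter $O(\eps_n(\beta))$ over $\F_\beta$ exist if and only if
\[
\beta\le\frac{(1+\mu)sd}{d+2(1-\mu)s}.
\]
For a general sequence $\tau$ and $S>2s$, they exist at $\beta=2s$ if and only if $s\ge d/2$ or $n/\tau$ is bounded.
\end{corollary}

The same rate governs testing, and it determines what must be removed from the rough class in order to adapt beyond this range.

\begin{corollary}\label{cor:sep}
Write $\rho_{n,\tau}=\rho_{n,\tau}(s)$. Each of the following tasks is possible when the constant $L$ is large enough, and impossible when $L>0$ is small enough.
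\begin{enumerate}[label=\textup{(\roman*)}]
\item Testing $f=p_0$ against $\{f\in\F_s:\normtwo{f-p_0}\ge L\rho_{n,\tau}\}$, with both errors asymptotically at most $\alpha$ uniformly over the laws \eqref{eq:model}.
\item For fixed $t\in(s,S)$ with $\eps_n(t)=o(\rho_{n,\tau})$, constructing sets that are honest over
\[
\F_t\cup\{f\in\F_s:\dist(f,\F_t)\ge L\rho_{n,\tau}\},
\]
with diameter $O(\eps_n(t))$ over the first class and $O(\eps_n(s))$ over the second.
\end{enumerate}
\end{corollary}

\begin{remark}
The loss requires both feedback and ignorance of the rule. If the $g_i$ were known, retaining observation $i$ with probability $c/g_i(X_i)$ would give a uniform-design sample of size about $cn$. Also, honesty is uniform over all pairs of a regression function and a rule. The rules in our lower bound are correlated with the fine structure of $f$, and we make no claim about any particular allocation algorithm.
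\end{remark}

\subsection{Proof ideas and organization}

Section~\ref{sec:construction} states the properties of the weights, the pilot, and three residual statistics, and deduces Theorem~\ref{thm:main}(i). The first statistic uses only pairs from a common batch. The second is quadratic in the weighted coefficients, and the third supplies the logarithmic gain. Section~\ref{sec:weights} constructs the weights and the pilot, and Section~\ref{sec:residual} analyzes the statistics. Section~\ref{sec:lower} constructs the cancelling rule and proves Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:sep}.

\subsection{Conventions}

Constants in $\lesssim$, $\asymp$, and $O(\cdot)$, and all $o(1)$ terms, are uniform in $\tau$, in the regression function, and in the sampling rule. We take $n$ large whenever needed. Distances and diameters refer to $L^2(dx)$, and $\norm h_Q=\normtwo{h\1_Q}$. For a random set we require that its diameter and the events $\{h\in C_n\}$ be measurable.

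We use Freedman's inequality \cite{Fre} in the following form. If a martingale starts at zero, has increments bounded by $y$, and has predictable quadratic variation at most $v$, then its maximal absolute value exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2xy)\}$.

\section{Construction and proof of the upper bound}\label{sec:construction}

Let $\Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. Let $V_j$ consist of the functions that are polynomials of degree less than $S$ on each cube. Write $P_j$ for the orthogonal projection onto $V_j$ and $\Kk_j$ for its kernel. By Appendix~\ref{app}, there is $A_0\ge1$ such that
\begin{equation}\label{eq:kernel}
\Kk_j(x,x)\le A_02^{jd},\qquad
v(x)^2\le A_02^{jd}\norm v_Q^2\quad(v\in V_j,\ x\in Q\in\Q_j).
\end{equation}
In particular $\norm{P_jh}_\infty\le A_0^{1/2}\norm h_\infty$. We also have
\begin{equation}\label{eq:approx}
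\normtwo{f-P_jf}\lesssim2^{-j\beta},\qquad f\in\F_\beta .
\end{equation}
For a level $J$ we write $D=2^{Jd}$. We fix an orthonormal basis $(\varphi_\lambda)$ of $V_J$ in which $\varphi_\lambda$ is supported on one cube $Q_\lambda\in\Q_J$. Each cube carries a bounded number of basis functions.

Let $I_0$ and $I_1$ be the first and second blocks of $\lfloor n/4\rfloor$ indices, and let $I_2$ contain the remaining indices.

\subsection{Sequential weights and the pilot}

Let $J_*$ be the largest integer with $2^{J_*d}\le n$, and let $k_*$ be the smallest integer with $2^{k_*d}\ge(\log n)^4$. For a bounded function $h$ and a cube $Q$, put
\[
\mathcal E_Q(h)^2=\sum_{k=0}^{k_*}2^{-2kS}\norm{h-P_{J_*-k}h}_Q^2+n^{-3}\norm h_\infty^2 .
\]
Weights will be used only at levels with $D\le n^{1-\delta}$, where $\delta>0$ depends on $s$ and $d$. Such levels satisfy $J\le J_*-k_*$. Hence, for $f\in\F_\beta$ and $a\in V_J$ with $\norm a_\infty\le A_0^{1/2}$, \eqref{eq:approx} gives
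\begin{equation}\label{eq:sumE}
\sum_{Q\in\Q_J}\mathcal E_Q(f-a)^2\lesssim n^{-2\beta/d}+n^{-2}.
\end{equation}

\begin{lemma}\label{lem:weights}
There is a constant $A_w$ with the following property. Let $I\subset\{1,\dots,n\}$ be an interval of length at least $n/5$, let $D\le n^{1-\delta}$, and let $\varphi\in V_J$ be a unit vector supported on $Q\in\Q_J$. There are weights $(w_i)_{i\in I}$, with $w_i$ a Borel function of $(X_{i'})_{i'\in I,\,i'\le i}$, such that always
\begin{equation}\label{eq:wbounds}
|w_i|\le A_w\frac{\sqrt D(\log n)^4}{n}\1\{X_i\in Q\},\qquad
\sum_{i\in I}w_i^2\le\frac{A_w}n .
\end{equation}
If the $X_i$, $i\in I$, are adapted to a filtration and have conditional densities in $\G$ given its past, then every bounded deterministic $h$ satisfies
\begin{equation}\label{eq:wbias}
\Ep\Bigl(\sum_{i\in I}w_ih(X_i)-\ip h\varphi\Bigr)^2\lesssim\mathcal E_Q(h)^2 .
\end{equation}
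\end{lemma}

The lemma assumes nothing about the responses. We will therefore be able to apply it after changing their law.

\begin{proposition}\label{prop:pilot}
There is a $[0,1]$-valued estimator $\widetilde f$, computed from $I_0\cup I_1$, such that for each $\beta\in[s,S)$,
\[
\Ep\normtwo{\widetilde f-f}^2\lesssim\eps_n(\beta)^2,\qquad f\in\F_\beta,\quad\Pp\in\PP_{n,\tau}(f).
\]
\end{proposition}

\subsection{The residual bounds: statements}

A \emph{center} at level $J$ is a function $a\in V_J$, determined by the observations in $I_0\cup I_1$, with $\norm a_\infty\le A_0^{1/2}$. Put
\[
r=f-a,\qquad e_i=Y_i-a(X_i),\qquad \varrho=D^{-s/d},\qquad b_n=\max\{n^{-s/d},n^{-1/2}\}.
\]
Let $\mathcal I$ be the set of ordered pairs of distinct indices in $I_2$ that belong to a common batch. The first statistic is
\[
T_1=\frac1{|\mathcal I|}\sum_{(i,i')\in\mathcal I}e_ie_{i'}\Kk_J(X_i,X_{i'}).
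\]
Let $w_{i\lambda}$ be the weights of Lemma~\ref{lem:weights} for $\varphi_\lambda$ and $I_2$. The second statistic is
\[
T_2=\sum_\lambda\Bigl(\widehat\theta_\lambda^{\,2}-\sum_{i\in I_2}w_{i\lambda}^2e_i^2\Bigr),
\qquad\widehat\theta_\lambda=\sum_{i\in I_2}w_{i\lambda}e_i .
\]
Given $\kappa,z_0>0$, put $z=z_0\sqrt{n\log n}$ and $\Pi^\pm_\lambda=\prod_{i\in I_2}(1\pm zw_{i\lambda}e_i)$. The third statistic is
\[
T_3=z^{-2}\sum_\lambda(\Psi_\lambda-1),\qquad
\Psi_\lambda=\min\Bigl\{\frac{\Pi_\lambda^++\Pi_\lambda^-}2,\ n^\kappa+z^2\widehat\theta_\lambda^{\,2}\Bigr\}.
\]

\begin{proposition}\label{prop:residual}
There is $\kappa_0>0$ such that the conclusion below holds in each of the following cases:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $T=T_1$, $B=1$, $\tau\ge16$, and $D\asymp(n\tau)^{d/(4s+d)}$;
\item $T=T_2$, $B=1$, and $D\asymp(n/b_n^2)^{d/(4s+d)}$;
\item $T=T_3$, $B=n^\kappa$, $s<d/2$, and $D\asymp(n\log n/b_n^2)^{d/(4s+d)}$, where $\kappa\in(0,\kappa_0]$ is fixed and $z_0=z_0(\kappa)$ is a sufficiently small constant.
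\end{enumerate}
For every $\zeta>0$ there are $K,n_0<\infty$ such that, for all $n\ge n_0$, $f\in\F_s$, $\Pp\in\PP_{n,\tau}(f)$, and centers $a$,
\begin{equation}\label{eq:twosided}
\Pp\Bigl\{\normtwo r^2\le K(T_++\varrho^2)\ \text{ and }\ T\le K\bigl(B\normtwo r^2+\varrho^2\bigr)\Bigr\}\ge1-\zeta .
\end{equation}
\end{proposition}

\subsection{Assembly of the confidence set}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
In any case of Proposition~\ref{prop:residual}, consider the closed ball with center $a=P_J\widetilde f$ and squared radius $R^2=K(T_++\varrho^2)$. For $n\ge n_0$, it covers each $f\in\F_s$ with probability at least $1-\zeta$. If $f\in\F_\beta$, then
\[
\normtwo r^2\le\normtwo{f-\widetilde f}^2+\normtwo{f-P_Jf}^2 .
\]
By \eqref{eq:approx}, \eqref{eq:twosided}, Proposition~\ref{prop:pilot}, and Markov's inequality,
\begin{equation}\label{eq:radius}
R^2\lesssim B\bigl\{\eps_n(\beta)^2+\varrho^{2\beta/s}\bigr\}+\varrho^2
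\end{equation}
with probability at least $1-\zeta-\alpha'/2$.

Put $\zeta_l=2^{-l-2}\min\{\alpha,\alpha'\}$ for $l\ge0$. Call a ball available if $n$ is at least its threshold $n_0$. If no ball is available, report $L^2(dx)$.

If $s\ge d/2$, use case (2) with $\zeta=\zeta_0$. If $s<d/2$ and $\tau\ge n^{2s/d}\log n$, use case (1) with $\zeta=\zeta_0$. In both situations $B=1$ and $\varrho\asymp\rho_{n,\tau}(s)$, so \eqref{eq:radius} is the required bound.

In the remaining situation, form the ball of case (2) with $\zeta=\zeta_0$. For $1\le l\le n$, also form the ball of case (3) with $\kappa=\kappa_0/l$ and $\zeta=\zeta_l$. Report an available ball of smallest radius. Coverage holds because $\sum_l\zeta_l\le\alpha$.

The ball of case (2) has $\varrho\asymp\eps_n(\beta^*)$, with $\beta^*$ as in \eqref{eq:betastar}. This gives the diameter bound for $\beta\le\beta^*$. The other balls have $\varrho\asymp\rho_{n,\tau}(s)$. For fixed $\beta>\beta^*$, both $\eps_n(\beta)$ and $\varrho^{\beta/s}$ are smaller than this $\varrho$ by a positive power of $n$. A sufficiently large fixed $l$ therefore makes the right side of \eqref{eq:radius} of order $\varrho^2$, and that ball is eventually available.
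\end{proof}

\section{Proofs of the weight and pilot bounds}\label{sec:weights}

\subsection{Balancing over several resolutions}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Divide an initial part of $I$ into consecutive stages $k=0,\dots,k_*$, and give zero weight to the other indices. Stage $k$ has length, level, and step size
\[
n_k=\lfloor2^{-kd/2}n/20\rfloor,\qquad j_k=J_*-k,\qquad \eta_k=(A_02^{j_kd})^{-1}\asymp2^{kd}/n .
\]
The lengths sum to at most $n/5$, and $n_k\eta_k\asymp2^{kd/2}$. Number the indices from one and set $v_0=\varphi$. For $i$ in stage $k$, define
\begin{equation}\label{eq:recursion}
u_i=P_{j_k}v_{i-1},\qquad w_i=\eta_ku_i(X_i),\qquad v_i=u_i-w_i\Kk_{j_k}(X_i,\cdot).
\end{equation}
All these functions are supported on $Q$. Let $v^{(k)}$ be the value of $v$ just before stage $k$, and let $v^{(k_*+1)}$ be its final value. We first analyze these weights and then stop them to enforce \eqref{eq:wbounds}.

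\emph{Pathwise bounds.}
Put $y_i=\eta_ku_i(X_i)^2$. Since $\eta_k\Kk_{j_k}(x,x)\le1$, every dyadic cube $Q'$ of level at most $j_k$ satisfies
\begin{equation}\label{eq:energy}
\norm{v_i}_{Q'}^2\le\norm{u_i}_{Q'}^2-y_i\1\{X_i\in Q'\},\qquad \norm{u_i}_{Q'}\le\norm{v_{i-1}}_{Q'}.
\end{equation}
The levels decrease with time, so $\norm{u_i}_{Q'}\le\norm\varphi_{Q'}$ for $Q'\in\Q_{j_k}$. Two applications of \eqref{eq:kernel} give $\norm{u_i}_\infty^2\le A_0^2D$. This proves the first bound in \eqref{eq:wbounds}, and shows that $y_i\lesssim D(\log n)^4/n$. Summing \eqref{eq:energy} over a stage, with $Q'=Q$, gives
\begin{equation}\label{eq:stagevar}
\sum_{i\text{ in stage }k}w_i^2\le\eta_k\normtwo{v^{(k)}}^2 .
\end{equation}

\emph{Contraction.}
Let $\bar y_i$ be the conditional mean of $y_i$ given the past. Overlap gives
\[
c\eta_k\normtwo{u_i}^2\le\bar y_i\le C\eta_k .
\]
Hence
\begin{equation}\label{eq:contract}
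\normtwo{v_i}^2\le(1-c\eta_k)\normtwo{v_{i-1}}^2+(\bar y_i-y_i).
\end{equation}
Let $\gamma_k=\prod_{l<k}(1-c\eta_l)^{n_l}$. Then $\gamma_0=1$, and $\gamma_k\le\exp(-c_12^{kd/2})$ for $1\le k\le k_*+1$ and a constant $c_1>0$. In particular $\gamma_{k_*+1}\le n^{-3}$.

Iterating \eqref{eq:contract} bounds $\normtwo{v^{(k)}}^2$ by $\gamma_k$ plus a sum of the martingale differences $\bar y_i-y_i$ with deterministic coefficients in $[0,1]$. Thus
\begin{equation}\label{eq:meanv}
\Ep\normtwo{v^{(k)}}^2\le\gamma_k .
\end{equation}
The increments and the predictable quadratic variation of that sum are both $O(n^{-\delta}(\log n)^8)$. By Freedman's inequality, outside an event of probability at most $n^{-3}$ we have $\normtwo{v^{(k)}}^2\le\gamma_k+(\log n)^{-4}$ for every $k$. In that case \eqref{eq:stagevar} gives
\begin{equation}\label{eq:totalvar}
\sum_iw_i^2\le\sum_{k=0}^{k_*}\eta_k\{\gamma_k+(\log n)^{-4}\}\le A_w/n
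\end{equation}
for a suitable constant $A_w$.

\emph{Quadrature error.}
Put $h_k=(h-P_{j_k}h)\1_Q$. Taking inner products with $h$ in \eqref{eq:recursion} and summing over stage $k$ gives
\[
\ip{v^{(k+1)}}h=\ip{v^{(k)}}{h-h_k}-\sum_{i\text{ in stage }k}w_i(h-h_k)(X_i).
\]
These identities telescope to
\begin{equation}\label{eq:telescope}
\sum_iw_ih(X_i)-\ip h\varphi
=-\ip{v^{(k_*+1)}}h+\sum_{k=0}^{k_*}\Bigl(\sum_{i\text{ in stage }k}w_ih_k(X_i)-\ip{v^{(k)}}{h_k}\Bigr).
\end{equation}
By Cauchy--Schwarz and \eqref{eq:stagevar}, the square of the inner sum is at most $\eta_k\normtwo{v^{(k)}}^2\sum_ih_k(X_i)^2$. Condition on the start of the stage, use $g_i\le C$, and apply \eqref{eq:meanv}. The $k$th bracket in \eqref{eq:telescope} then has second moment at most
\[
2(1+Cn_k\eta_k)\gamma_k\normtwo{h_k}^2\lesssim2^{-k}2^{-2kS}\normtwo{h_k}^2 .
\]
The first term on the right of \eqref{eq:telescope} has second moment at most $n^{-3}\norm h_\infty^2$. Cauchy--Schwarz in $k$ proves \eqref{eq:wbias} for the weights \eqref{eq:recursion}.

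Finally, set all weights to zero from the first index at which their running sum of squares would exceed $A_w/n$. Now \eqref{eq:wbounds} always holds. By \eqref{eq:totalvar}, the weights change with probability at most $n^{-3}$. On that event the error is at most $(A_w^{1/2}+1)\norm h_\infty$, so \eqref{eq:wbias} is preserved.
\end{proof}

\subsection{The pilot}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Let $\mathcal J=\{J\ge0:2^{Jd}\le n^{d/(2s+d)}\}$. For $J\in\mathcal J$, use the weights on $I_0$ to form $\sum_\lambda(\sum_iw_{i\lambda}Y_i)\varphi_\lambda$, and clip this function to $[0,1]$. Call the result $\widehat f_J$. The martingale $\sum_iw_{i\lambda}\{Y_i-f(X_i)\}$ has variance at most $A_w/n$. Therefore \eqref{eq:approx}, \eqref{eq:sumE}, and \eqref{eq:wbias} give
\[
\Ep\normtwo{\widehat f_J-f}^2\lesssim2^{-2J\beta}+2^{Jd}/n+n^{-2\beta/d}.
\]
The minimum over $\mathcal J$ is $O(\eps_n(\beta)^2)$.

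We combine the candidates by exponential weighting \cite[Chapter~3]{CBL}. For $i\in I_1$, let $\bar f_i$ be their average with weights proportional to
\[
\exp\Bigl\{-\frac12\sum_{i'\in I_1,\,i'<i}\{Y_{i'}-\widehat f_J(X_{i'})\}^2\Bigr\}.
\]
The map $u\mapsto e^{-(y-u)^2/2}$ is concave on $[0,1]$ for $y\in\{0,1\}$. Jensen's inequality and telescoping of the normalizing sums give, for every $J\in\mathcal J$,
\[
\sum_{i\in I_1}\{Y_i-\bar f_i(X_i)\}^2\le\sum_{i\in I_1}\{Y_i-\widehat f_J(X_i)\}^2+2\log|\mathcal J| .
\]
Subtract the loss of $f$, take expectations, and use overlap:
\[
c\sum_{i\in I_1}\Ep\normtwo{\bar f_i-f}^2\le C|I_1|\,\Ep\normtwo{\widehat f_J-f}^2+2\log|\mathcal J| .
\]
By convexity, $\widetilde f=|I_1|^{-1}\sum_{i\in I_1}\bar f_i$ has the stated risk.
\end{proof}

\section{Proof of the residual bounds}\label{sec:residual}

We prove Proposition~\ref{prop:residual} conditionally on the past before $I_2$. Then $r$ is a fixed bounded function. Let $\theta_\lambda=\ip r{\varphi_\lambda}$. Since $r-P_Jr=f-P_Jf$,
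\begin{equation}\label{eq:tail}
0\le\normtwo r^2-\norm\theta^2\lesssim\varrho^2 .
\end{equation}
Call a nonnegative random variable a \emph{remainder} if its expectation is at most $O(\varrho^2)+o(1)\normtwo r^2$. For fixed $\zeta$, Markov's inequality gives a bound of the same form with probability at least $1-\zeta/3$, and the term $o(1)\normtwo r^2$ can then be absorbed. It therefore suffices to show, with probability $1-o(1)$, that
\begin{equation}\label{eq:goal}
c_1\norm\theta^2-E_1\le T\le E_2,
\end{equation}
where $c_1>0$ is a constant, $E_1$ is a remainder, and $E_2\ge0$ satisfies $\Ep E_2\lesssim B\normtwo r^2+\varrho^2$. In all three cases $n\varrho^2\to\infty$.

\subsection{Pairs within a batch}

The set $I_2$ has at least $n/2$ elements and meets at most $2n/\tau$ batches. By Cauchy--Schwarz, $|\mathcal I|\ge n\tau/8-n\ge n\tau/16$.

Consider the intersection of one batch with $I_2$, and let $t$ be its size and $g$ its density. Given the past, its observations are independent and identically distributed. Its contribution to $|\mathcal I|T_1$ has conditional mean $t(t-1)\normtwo{P_J(rg)}^2$. The kernel $e_ie_{i'}\Kk_J(X_i,X_{i'})$ has second moment $O(D)$. Its projection $e_iP_J(rg)(X_i)$ has second moment $O(\normtwo r^2)$. By the Hoeffding decomposition, the conditional variance is $O(t^3\normtwo r^2+t^2D)$.

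Thus $T_1$ is a random convex combination of quantities $\normtwo{P_J(rg)}^2$, plus a martingale with variance
\[
O\bigl(\normtwo r^2/n+D/(n\tau)\bigr)=O\bigl(\normtwo r^2/n+\varrho^4\bigr).
\]
The absolute value of this martingale is a remainder, because $\normtwo r/\sqrt n\le\varrho^2+\normtwo r^2/(n\varrho^2)$.

For the convex combination we use the coercivity argument of \cite{AL}. With $v=P_Jr$, we have $\ip{P_J(vg)}v=\int v^2g\ge c\normtwo v^2$. Hence every $g\in\G$ satisfies
\[
c\norm\theta-C\normtwo{r-P_Jr}\le\normtwo{P_J(rg)}\le C\normtwo r .
\]
Together with \eqref{eq:tail}, this proves \eqref{eq:goal} in case (1).

\subsection{The quadratic statistic}

Write $r_i=r(X_i)$ and $\xi_i=Y_i-f(X_i)$, so that $e_i=r_i+\xi_i$. Then $\widehat\theta=\theta+\Delta+\Nn$, where
\[
\Delta_\lambda=\sum_iw_{i\lambda}r_i-\theta_\lambda,\qquad \Nn_\lambda=\sum_iw_{i\lambda}\xi_i .
\]
Lemma~\ref{lem:weights}, \eqref{eq:sumE}, and $g_i\le C$ give
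\begin{equation}\label{eq:moments}
\Ep\norm\Delta^2\lesssim b_n^2,\qquad
\Ep\Nn_\lambda^2\lesssim\frac1n,\qquad
\Ep\sum_iw_{i\lambda}^2r_i^2\lesssim n^{-\delta}(\log n)^8\norm r_{Q_\lambda}^2 .
\end{equation}
Two martingales attached to different cubes are uncorrelated if each moves only when $X_i$ lies in its own cube. Since each cube carries boundedly many indices $\lambda$, the variance of a sum of such martingales is at most a constant times the sum of their variances.

Expanding the squares gives
\[
T_2-\norm\theta^2=2\ip\theta{\Delta+\Nn}+\norm\Delta^2+2\ip\Delta\Nn+\sum_\lambda O_\lambda-\sum_{\lambda,i}w_{i\lambda}^2r_i^2,
\]
where
\[
O_\lambda=2\sum_iw_{i\lambda}\xi_i\sum_{i'<i}w_{i'\lambda}\xi_{i'}-2\sum_iw_{i\lambda}^2r_i\xi_i .
\]
By \eqref{eq:wbounds} and Doob's inequality, $\Ep O_\lambda^2\lesssim n^{-2}$. The preceding observation gives $\Ep|\sum_\lambda O_\lambda|\lesssim\sqrt D/n$ and $\Ep|\ip\theta\Nn|\lesssim\normtwo r/\sqrt n$. For $\ip\Delta\Nn$ we use only Cauchy--Schwarz. Since $b_n\ge n^{-1/2}$,
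\[
\Ep\bigl|T_2-\norm\theta^2\bigr|\lesssim b_n\normtwo r+b_n^2+b_n\sqrt{D/n}+o(1)\normtwo r^2 .
\]
In case (2) we have $b_n\sqrt{D/n}\asymp\varrho^2$ and $b_n=o(\varrho)$. Hence $|T_2-\norm\theta^2|$ is a remainder, and \eqref{eq:goal} follows.

\subsection{The product statistic}

In case (3) we have $b_n=n^{-s/d}$ and
\begin{equation}\label{eq:balance}
\varrho^2\asymp b_n\sqrt D/z .
\end{equation}
Constants may now depend on $\kappa$ and $z_0$. Choose $0<\kappa_0<\min\{1-2s/d,\,2\delta s/d\}$. Then
\begin{equation}\label{eq:kappa}
Bb_n^2\le\varrho^2,\qquad z^{-2}\sqrt{BD}\,(\log n)^4=o(\varrho^2).
\end{equation}
We often omit the index $\lambda$. By \eqref{eq:wbounds}, $z\max_i|w_i|=o(1)$. Define
\[
W^\pm=\prod_i\frac{1\pm zw_ie_i}{1\pm zw_ir_i},\qquad x=z\theta_\lambda,\qquad
F=z|\Delta_\lambda|+z^2\sum_iw_i^2r_i^2 .
\]
The bound $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$ gives
\begin{equation}\label{eq:factor}
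\Pi^\pm=W^\pm\exp(\pm x+E^\pm),\qquad|E^\pm|\le F .
\end{equation}

\emph{The martingale factor.}
Each factor of $W^\pm$ is positive, has mean one given $(\HH_{i-1},X_i)$, and differs from one by at most $2z|w_i|$. Therefore $\Ep W^\pm=1$ and $\Ep(W^\pm)^2\le\exp(4z^2A_w/n)$. By \eqref{eq:wbounds} and the Azuma--Hoeffding exponential supermartingale, the event
\[
\Omega_n=\Bigl\{\max_\lambda|\Nn_\lambda|\le2\sqrt{A_w(\log n)/n}\Bigr\}
\]
has probability $1-o(1)$. On this event,
\[
\log W^\pm\le z|\Nn_\lambda|+z^2\sum_iw_i^2r_i^2\le\bigl(2z_0A_w^{1/2}+z_0^2A_w\norm r_\infty^2\bigr)\log n .
\]
Fix $z_0$ so small that $\Ep(W^\pm)^2\le B$, and $W^\pm\le B^{1/2}$ on $\Omega_n$. Orthogonality across cubes and \eqref{eq:kappa} now give, for deterministic coefficients $|t_\lambda|\le(\log n)^4$,
\begin{equation}\label{eq:fluct}
\Ep\Bigl|z^{-2}\sum_\lambda t_\lambda(W_\lambda^\pm-1)\Bigr|=o(\varrho^2).
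\end{equation}

\emph{The bias under a change of measure.}
Multiplying $\Pp$ by $W^\pm_\lambda$ changes the conditional laws of the responses. It leaves the conditional density of $X_i$ given $\HH_{i-1}$ equal to $g_i$. Thus \eqref{eq:wbias} and the last bound in \eqref{eq:moments} hold under the new measure with the same constants. Also $z^2\sum_iw_i^2r_i^2\lesssim\log n$ always. Summing over $\lambda$ and using \eqref{eq:sumE} and \eqref{eq:balance}, we obtain, for each of the choices $W_\lambda=1$, $W_\lambda^+$, and $W_\lambda^-$,
\begin{equation}\label{eq:Fmoments}
z^{-2}\sum_\lambda\Ep(W_\lambda F_\lambda)\lesssim\varrho^2+o(1)\normtwo r^2,\qquad
z^{-2}\sum_\lambda\Ep(W_\lambda F_\lambda^2)\lesssim b_n^2+o(1)\normtwo r^2 .
\end{equation}
No factor of $B$ enters these bounds. This is the source of the logarithmic gain.

\emph{The lower inequality.}
Work on $\Omega_n$, and put $\phi(y)=1+y+y_+^2/4$. From $e^y\ge1+y+y_+^2/2$ and $(y+E)_+^2\ge y_+^2/2-E^2$ we get $e^{y+E}\ge\phi(y)-|E|-E^2$.

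Suppose that $|x|\le(\log n)^2$. Then $|\phi(\pm x)|\le(\log n)^4$ and $W^\pm\phi(\pm x)\le B$. By \eqref{eq:factor}, both entries of the minimum defining $\Psi$ are at least $\frac12\sum_\pm W^\pm\{\phi(\pm x)-F-F^2\}$. Hence
\begin{equation}\label{eq:small}
\Psi-1\ge\frac{x^2}8+\frac12\sum_\pm(W^\pm-1)\phi(\pm x)-\frac12\sum_\pm W^\pm(F+F^2).
\end{equation}
Suppose next that $|x|>(\log n)^2$. We claim that
\begin{equation}\label{eq:large}
\Psi-1\ge x^2/8-4F^2 .
\end{equation}
If $F>|x|/4$, this follows from $\Psi\ge0$. Otherwise $z|\widehat\theta_\lambda|\ge|x|-F-O(\log n)\ge|x|/2$, and
\[
\log\max\{\Pi^+,\Pi^-\}\ge z|\widehat\theta_\lambda|-O(\log n)\ge|x|/4 .
\]
Both entries of the minimum then exceed $1+x^2/8$, which proves the claim.

Sum \eqref{eq:small} and \eqref{eq:large} over the corresponding indices and divide by $z^2$. By \eqref{eq:fluct} and \eqref{eq:Fmoments}, $T_3$ is at least $\norm\theta^2/8$ minus a remainder.

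\emph{The upper inequality.}
If $|x|\le1$ and $F\le1$, then $e^{\pm x+E^\pm}\le e^{\pm x}+5F$ and $\cosh x\le1+x^2$. In every other case $x^2+F^2\ge1$, and on $\Omega_n$,
\[
\Psi\le B+3(x^2+F^2+z^2\Nn_\lambda^2)\le8B(x^2+F^2).
\]
Consequently, on $\Omega_n$,
\[
\Psi-1\le\frac12\1\{|x|\le1\}\sum_\pm(W^\pm-1)e^{\pm x}+3(W^++W^-)F+10B(x^2+F^2).
\]
Sum over $\lambda$, divide by $z^2$, and apply \eqref{eq:kappa}, \eqref{eq:fluct}, and \eqref{eq:Fmoments}. This gives the upper inequality in \eqref{eq:goal} and completes the proof of Proposition~\ref{prop:residual}. \qed

\section{Sharpness and the cost of feedback}\label{sec:lower}

\subsection{A testing lower bound}

\begin{theorem}\label{thm:testing}
For every $\eta>0$ there is $c_0>0$ with the following property. Fix $t\in(s,S)$. For all large $n$ and all $1\le\tau\le n$, there are a finite family $f_\vartheta\in\F_s$, laws $\Pp_\vartheta\in\PP_{n,\tau}(f_\vartheta)$, and a law $\Pp_0\in\PP_{n,\tau}(p_0)$ such that
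\[
\dist(f_\vartheta,\F_t)\ge c_0\rho_{n,\tau}(s),\qquad \TV(\overline\Pp,\Pp_0)\le\eta,
\]
where $\overline\Pp$ is the uniform mixture of the $\Pp_\vartheta$. If $\tau=1$, the law $\Pp_0$ has the independent uniform design.
\end{theorem}

The proof occupies this subsection and the next three. Their auxiliary notation is independent of Sections~\ref{sec:construction}--\ref{sec:residual}. Let $a\in(0,1)$ be a small constant, and put
\[
D=2^{Jd}\asymp(nm)^{d/(4s+d)},\qquad \rho=aD^{-s/d},\qquad v=\frac1{p_0(1-p_0)},\qquad Z_i=v(Y_i-p_0).
\]
Then $\rho\asymp a\rho_{n,\tau}(s)$ and
\begin{equation}\label{eq:pairs}
nm\rho^4/D\asymp a^4 .
\end{equation}
The likelihood ratio of one response under $p_0+r$ relative to $p_0$ is $1+Z_ir(X_i)$.

Choose $\psi\in C_c^\infty((3/8,5/8)^d)$ with $\norm\psi_\infty=1$ that is orthogonal to all polynomials of degree less than $S$. A normalized $S$th derivative of a bump function will do. Let $\psi_Q$ be $\psi$ translated and rescaled to $Q\in\Q_J$, with the same supremum norm.

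If $s\ge d/2$, then $m=n$ and the classical construction suffices. Take the uniform design and $f_\sigma=p_0+\rho\sum_Q\sigma_Q\psi_Q$, with signs $\sigma_Q$. For independent uniform sign vectors $\sigma,\sigma'$,
\[
1+\chi^2(\overline\Pp,\Pp_0)=\Ep\Bigl(1+\frac{v\rho^2\normtwo\psi^2}D\sum_Q\sigma_Q\sigma_Q'\Bigr)^n
\le\exp\Bigl(\frac{v^2n^2\rho^4}{2D}\Bigr).
\]
By \eqref{eq:pairs}, the total variation distance is small for small $a$. Admissibility and separation follow from the argument leading to \eqref{eq:separation} below, with $b=0$.

From now on assume $s<d/2$. For large $n$ we have $m=\max\{\tau,n^{2s/d}\log n\}$ and $n^{2/3}\le D\le n^2$. Fix
\[
0<\delta<\min\Bigl\{\frac13,\ 1-\frac{2s}d,\ \frac{4s^2}{d^2+4sd}\Bigr\}.
\]
Let $K_0\ge16^d$ and $K_1\ge1$ be constants to be chosen. We choose them first, then $a$, and finally take $n$ large. Implicit constants never depend on $a$. Let $N=2^{J'd}$ be the smallest such power with $N\ge K_0\max\{n,D,\tau n^\delta\}$, and put
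\[
k=n/D+\log n,\qquad b=a^{-1}\rho^2\sqrt{k\log n}.
\]
Since $D\gtrsim n^{(d+2s)/(d+4s)}$, the choice of $\delta$ gives
\begin{equation}\label{eq:scales}
\rho^2k\le n^{-\delta},\qquad \rho^2\le b,\qquad b^2k=o(1),\qquad b\log n=o(\rho).
\end{equation}
We also claim that
\begin{equation}\label{eq:fine}
b\lesssim aN^{-s/d}.
\end{equation}
Indeed, $b\le\rho=aD^{-s/d}$, and \eqref{eq:pairs} gives
\[
b\lesssim a\bigl\{\sqrt{(\log n)/m}+n^{-4s/(3d)}\log n\bigr\}.
\]
The second term in braces is $o(n^{-(1+\delta)s/d})$. The first is at most $n^{-s/d}$. It is also $o((\tau n^\delta)^{-s/d})$, because $m\ge(\tau n^{1-2s/d})^{2s/d}$. This proves \eqref{eq:fine}.

Choose a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Put $\chi_\nu(x)=\chi(2^{J'}x-\nu)$ and $U_\nu=\{\chi_\nu>0\}$. Retain those $\nu\in\mathbb Z^d$ for which $U_\nu$ meets the support of some $\psi_Q$, and denote that cube by $Q(\nu)$. Since $J'\ge J+4$, the set $U_\nu$ lies in the cube concentric with $Q(\nu)$ of half the side length. Thus $U=\bigcup_\nu U_\nu$ has volume at most $1/2$. Moreover $|U_\nu|\le2^d/N$, each point lies in at most $2^d$ sets $U_\nu$, each cube has at most $N/D$ indices $\nu$, and
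\begin{equation}\label{eq:cover}
|\psi_Q|\le\sum_\nu\chi_\nu\le1 .
\end{equation}

For a vector of signs $\vartheta=((\sigma_Q),(\omega_\nu))$, define
\[
f_\vartheta=p_0+r_\vartheta,\qquad r_\vartheta=\rho\sum_Q\sigma_Q\psi_Q+b\sum_\nu\omega_\nu\chi_\nu .
\]
The function $r_\vartheta$ vanishes outside $U$. By \eqref{eq:fine} and \eqref{eq:bumps}, $f_\vartheta\in\F_s$ when $a$ is small. Since $P_J\psi_Q=0$, applying $I-P_J$ and using \eqref{eq:approx} gives
\begin{equation}\label{eq:separation}
\dist(f_\vartheta,\F_t)\ge\rho\normtwo\psi-b-O(D^{-t/d})\ge\rho\normtwo\psi/2 .
\end{equation}
It remains to construct the sampling rules.

\subsection{Regular histories}

A \emph{site} is an index $Q$ or $\nu$. For a function $G$ of $\vartheta$ and a site $j$, let $\nabla_jG$ be the value of $G$ at $\vartheta_j=1$ minus its value at $\vartheta_j=-1$, and put $[G]_j=\max|\nabla_jG|$. For a set $I$ of observations, let $n_I(E)=\sum_{i\in I}\1\{X_i\in E\}$ and
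\[
\ell_I(\vartheta)=\sum_{i\in I}\log\{1+Z_ir_\vartheta(X_i)\},\qquad
\Xi_Q(I)=\Bigl|\sum_{i\in I}Z_i\psi_Q(X_i)\Bigr|+b\,n_I(Q).
\]
For $X_i\in Q$, Taylor expansion gives
\[
\nabla_Q\log\{1+Z_ir_\vartheta(X_i)\}=2\rho Z_i\psi_Q(X_i)+O(\rho b+\rho^3).
\]
Since $\rho^2\le b$, there is a constant $A$, depending only on $p_0$, such that
\begin{gather}
[\ell_I]_Q\le A\rho\,\Xi_Q(I),\qquad [\ell_I]_\nu\le Ab\,n_I(U_\nu),\label{eq:first}\\
|\nabla_Q\nabla_\nu\ell_I|\le A\rho b\,n_I(U_\nu\cap Q),\qquad
|\nabla_\nu\nabla_{\nu'}\ell_I|\le Ab^2n_I(U_\nu\cap U_{\nu'}).\label{eq:second}
\end{gather}
Also $\nabla_Q\nabla_{Q'}\ell_I=0$ for $Q\ne Q'$.

Consider a history, that is, the observations in an initial segment $I$. Let $\Xi_Q^*$ be the maximum of $\Xi_Q$ over initial segments of $I$. Let $R_\nu$ count the $i\in I$ such that $U_\nu$ contains both $X_i$ and an earlier covariate from the same batch. Put $q=\lceil3/\delta\rceil$. Call the history \emph{regular} if, for all $Q$ and $\nu$,
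\begin{equation}\label{eq:regular}
n_I(Q)\le A_1k,\qquad \Xi_Q^*\le A_1\sqrt{k\log n},\qquad n_I(U_\nu)\le\log n,\qquad R_\nu\le q .
\end{equation}
Initial segments of a regular history are regular.

\begin{lemma}\label{lem:regular}
There is $A_1$, independent of $K_0,K_1,a$, with the following property. Under any law with regression function $p_0$ and conditional design densities at most $2$, the full history is regular with probability $1-o(1)$, and $\Ep(\Xi_Q^*)^2\lesssim n/D$.
\end{lemma}

\begin{proof}
The first two conditions follow from Freedman's inequality, $k\ge\log n$, $bk=o(\sqrt k)$, and a union bound over $D\le n^2$ cubes. There are at most $N\le n^2$ indices $\nu$. The count $n_I(U_\nu)$ is stochastically dominated by a binomial variable with mean at most $2^{d+1}$. The probability that it exceeds $\log n$ is therefore smaller than every power of $n^{-1}$.

After any visit to $U_\nu$, the conditional probability of another visit within $\tau$ steps is at most $2\tau|U_\nu|\le2^{d+1}n^{-\delta}$. The probability that this happens after $q$ of the first $\log n$ visits is at most $(2^{d+1}n^{-\delta}\log n)^q=o(n^{-2})$. This gives the last condition.

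Finally, Doob's inequality and binomial domination give $\Ep(\Xi_Q^*)^2\lesssim n/D+b^2(n/D+n^2/D^2)$. This is $O(n/D)$ by \eqref{eq:scales}.
\end{proof}

\subsection{A sampling rule that cancels the posterior mean}

Give $\vartheta$ the uniform prior. We define the rules recursively over batches. Once they are defined on the earlier batches, Bayes' formula gives a posterior $\pi$, which is a function of the history. If the history is irregular, the next density is uniform. For a regular history, put
\[
H_Q=K_1\bigl(\rho^2\Xi_Q^*/b+b\log n\bigr),\qquad H_\nu=H_{Q(\nu)}.
\]
These quantities increase with time. By \eqref{eq:regular} and the definition of $b$, we have $H_Q\le K_1(A_1a+o(1))$.

\begin{lemma}\label{lem:rule}
For suitable $K_0,K_1$ and all small $a$, the recursion can be carried out with the following properties. After each regular history, the next design density $g(\cdot\mid\omega)$ belongs to $\G$, takes values in $[1/2,2]$, and depends on $\vartheta$ only through $\omega$. Moreover:
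\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $x$,
\begin{equation}\label{eq:cancel}
\Ep_\pi g(x\mid\omega)=1,\qquad \Ep_\pi\{g(x\mid\omega)r_\vartheta(x)\}=0 .
\end{equation}
\item For $x\in U\cap Q$, the function $\log g(x\mid\omega)$ is affine in $\omega$, involves only those $\omega_\nu$ with $x\in U_\nu$, and satisfies $|g(x\mid\omega)-1|\le A_2H_Q$.
\item Outside $U$ the density has a constant value $\bar g(\omega)$, and $[\log\bar g]_\nu\le A_3H_\nu/N$.
\end{enumerate}
Here $A_2=2^{d+2}(1+3^q)$ and $A_3=2^{d+3}A_2$.
\end{lemma}

\begin{proof}
Take $K_0\ge2A_3$ and $K_1\ge4A$. Suppose that the claims hold for earlier batches and that the present history $I$ is regular. By (b), covariates in $U$ contribute affine terms to the log posterior. Hence
\begin{equation}\label{eq:posterior}
\pi(\vartheta)\propto\exp\Bigl\{\sum_\nu h_\nu\omega_\nu+G(\omega)+\ell_I(\vartheta)\Bigr\},
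\end{equation}
where $G$ is a sum of at most $n$ terms $\log\bar g$, one for each past covariate outside $U$. We include in the induction the bound
\begin{equation}\label{eq:field}
|h_\nu|\le3^{R_\nu}H_\nu ,
\end{equation}
which holds initially because $h_\nu=0$. By (c), the monotonicity of $H_\nu$, \eqref{eq:first}, and \eqref{eq:regular},
\begin{equation}\label{eq:influence}
[G+\ell_I]_\nu\le A_3H_\nu n/N+Ab\log n\le H_\nu .
\end{equation}

Fix $x\in U\cap Q$. For $|u|\le H_Q$, define
\[
g_u(x\mid\omega)=\frac{e^{\Theta(\omega)}}{\Ep_\pi e^{\Theta}},\qquad
\Theta(\omega)=\sum_{\nu:\,x\in U_\nu}(u-h_\nu)\omega_\nu .
\]
The probability measure $\pi_u=g_u(x\mid\cdot)\pi$ has the form \eqref{eq:posterior}, with $h_\nu$ replaced by $u$ whenever $x\in U_\nu$. For such $\nu$, the conditional mean of $\omega_\nu$ given all other signs is $\tanh\{u+\frac12\nabla_\nu(G+\ell_I)\}$. By \eqref{eq:influence}, at $u=\pm H_Q$ we have
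\[
\pm\Ep_{\pi_u}\omega_\nu\ge\tanh(H_Q/2)\ge H_Q/4 .
\]
The conditional mean of $\sigma_Q$ is $\tanh(\frac12\nabla_Q\ell_I)$, so for every $u$,
\[
\rho\,|\Ep_{\pi_u}\sigma_Q|\le A\rho^2\Xi_Q^*\le bH_Q/4 .
\]
By \eqref{eq:cover}, the continuous function $u\mapsto\Ep_{\pi_u}r_\vartheta(x)$ is nonpositive at $-H_Q$ and nonnegative at $H_Q$. Let $u(x)$ be its smallest zero in this interval. It is a Borel function of $x$ and the history. Set
\[
g(x\mid\omega)=g_{u(x)}(x\mid\omega)\quad(x\in U),\qquad
\bar g(\omega)=\frac{1-\int_Ug(x\mid\omega)\,dx}{1-|U|}.
\]
The resulting function integrates to one for every $\omega$. Both identities in \eqref{eq:cancel} hold on $U$ by construction. They hold outside $U$ because $\Ep_\pi\bar g=1$ and $r_\vartheta=0$ there.

By \eqref{eq:field}, $|\Theta|\le2^d(1+3^q)H_Q$, which proves (b) for small $a$. Since $|U|\le1/2$, we also have $|\bar g-1|\le A_2\max_QH_Q$. Thus $g\in\G$ and $1/2\le g\le2$ for small $a$. Changing $\omega_\nu$ alters the restriction of $g$ to $U$ only on $U_\nu$, and by at most $2A_2H_\nu$. Therefore $[\bar g]_\nu\le4A_2H_\nu|U_\nu|$, which proves (c).

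It remains to propagate \eqref{eq:field}. If no covariate of the new batch falls in $U_\nu$, then $h_\nu$ is unchanged. If $p\ge1$ covariates do, the new coefficient is $(1-p)h_\nu$ plus $p$ numbers of absolute value at most $H_\nu$. Its absolute value is at most
\[
(2p-1)3^{R_\nu}H_\nu\le3^{R_\nu+p-1}H_\nu .
\]
Since $R_\nu$ increases by $p-1$, the induction is complete.
\end{proof}

Let $\Pp_\vartheta$ be the law with regression function $f_\vartheta$ and the densities $g(\cdot\mid\omega)$. Define $\Pp_0$ as follows. Before each batch, compute $\pi$ from the history, draw a fresh $\omega^*$ from its $\omega$-marginal, and use the density $g(\cdot\mid\omega^*)$. All responses have success probability $p_0$. These laws belong to the required classes. If $\tau=1$, the first identity in \eqref{eq:cancel} shows that under $\Pp_0$ the observations are independent, with uniform covariates.

Given the observed history, the covariates of a batch have the same joint law under $\Pp_0$ and $\overline\Pp$. Reveal all of them first, and then reveal the responses one at a time. Let $\mu_i$ be the posterior mean of $r_\vartheta(X_i)$ just before $Y_i$ is revealed. Then
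\begin{equation}\label{eq:LR}
\frac{d\overline\Pp}{d\Pp_0}=\prod_{i=1}^n(1+Z_i\mu_i).
\end{equation}
If $\tau=1$, the second identity in \eqref{eq:cancel} gives $\mu_i=0$ after every regular history. Lemma~\ref{lem:regular} then proves Theorem~\ref{thm:testing}. For larger batches we must control the information that arrives before the rule can react.

\subsection{Information within a batch}

We use the following form of Dobrushin's comparison inequality \cite{Dob,Fol}.

\begin{lemma}\label{lem:comparison}
Let $\pi'$ be a strictly positive law on a finite vector of signs, and let $\pi''\propto e^\Gamma\pi'$. Put $y_j=[\Gamma]_j$ and $\mathbf M_{jj'}=\max|\nabla_j\nabla_{j'}\log\pi'|$ for $j\ne j'$, with $\mathbf M_{jj}=0$. If the spectral radius of $\mathbf M$ is at most one, then
\[
|\Ep_{\pi''}\vartheta_j-\Ep_{\pi'}\vartheta_j|\le\bar y_j,\qquad\bar y=\sum_{l\ge0}(\mathbf M/4)^ly .
\]
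\end{lemma}

\begin{proof}
Run the single-site Gibbs samplers of the two laws together, updating the same uniformly chosen site with a maximal coupling. Any stationary law of this finite chain is a coupling of $\pi'$ and $\pi''$. Let $p_j$ be its probability of disagreement at site $j$. By stationarity, $p_j$ equals the expected absolute difference between the two conditional probabilities of a plus sign. The logistic function is $1/4$-Lipschitz, so $p\le(\mathbf Mp+y)/4$ coordinatewise. Iteration gives $p\le\bar y/4$, and the means differ by at most $2p_j$.
\end{proof}

\begin{lemma}\label{lem:leak}
Let $\mathcal R_i$ be the event that the history before the batch containing $i$ is regular. For small $a$,
\[
\Ep_0(\mu_i^2\1_{\mathcal R_i})\lesssim\tau\rho^4/D .
\]
\end{lemma}

\begin{proof}
Condition on a regular history $I$ and on $\omega^*$. Let $\mathbf M$ be the matrix of mixed differences of $\log\pi$. On vectors indexed by sites, use the norm
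\[
\norm y_*^2=\frac{\rho^2}D\sum_Qy_Q^2+\frac{b^2}N\sum_\nu y_\nu^2 .
\]
We first show that $\mathbf M$ has operator norm at most one for $\norm\cdot_*$. Its $(Q,Q')$ block is zero.

For the $(\nu,\nu')$ block, consider one term $\log\bar g$ of $G$ in \eqref{eq:posterior}. Its first differences are $O(a/N)$. This bounds its mixed differences for the at most $3^d$ indices $\nu'$ with $U_\nu\cap U_{\nu'}\ne\varnothing$. For the other indices, Lemma~\ref{lem:rule}(b) gives $\nabla_\nu\nabla_{\nu'}\bar g=0$, and hence
\[
|\nabla_\nu\nabla_{\nu'}\log\bar g|\lesssim[\bar g]_\nu[\bar g]_{\nu'}\lesssim a^2/N^2 .
\]
There are at most $n\le N$ terms in $G$. Together with \eqref{eq:second}, this shows that the block has row sums $O(a+b^2\log n)$. It is symmetric, so its operator norm obeys the same bound.

By \eqref{eq:second} and \eqref{eq:regular}, the $(Q,\nu)$ block has row sums $O(\rho bk)$ and column sums $O(\rho b\log n)$. Its Euclidean operator norm is therefore $O(\rho b\sqrt{k\log n})$. Passing to $\norm\cdot_*$ multiplies the norm of this block, or of its transpose, by at most $(\rho/b)\sqrt{N/D}$. Since $N/D\lesssim n^\delta k$, the result is
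\[
O\bigl(\rho^2k\,n^{\delta/2}\sqrt{\log n}\bigr)=o(1)
\]
by \eqref{eq:scales}. This proves the bound on $\mathbf M$ for small $a$.

If $X_i\notin U$, then $\mu_i=0$. If $X_i\in U$, put $\pi'=g(X_i\mid\cdot)\pi$. This law has the same matrix $\mathbf M$, and $\Ep_{\pi'}r_\vartheta(X_i)=0$ by \eqref{eq:cancel}. Let $I'$ be the set of earlier indices in the current batch, and let $I''$ be the set of all its indices other than $i$. The posterior defining $\mu_i$ is proportional to $e^\Gamma\pi'$, where
\[
\Gamma=\ell_{I'}+\sum_{i'\in I''}\log g(X_{i'}\mid\omega).
\]
With $y$ and $\bar y$ as in Lemma~\ref{lem:comparison}, we obtain in both cases
\[
|\mu_i|\le\rho\sum_Q\bar y_Q|\psi_Q(X_i)|+b\sum_\nu\bar y_\nu\chi_\nu(X_i).
\]
The vector $\bar y$ does not involve $X_i$. Under our conditioning, $X_i$ is independent of the rest of its batch and has density at most $2$. Integrating over $X_i$ and using \eqref{eq:cover} gives
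\[
\Ep\mu_i^2\lesssim\Ep\norm{\bar y}_*^2\lesssim\Ep\norm y_*^2 .
\]
By \eqref{eq:first}, Lemma~\ref{lem:rule}, and $b\le H_\nu$,
\[
y_Q\lesssim\rho\,\Xi_Q(I'),\qquad y_\nu\lesssim H_\nu\{n_{I''}(U_\nu)+\tau/N\}.
\]
Under $\Pp_0$ the $Z_{i'}$ in this batch are independent and centered given its covariates. Since $b^2\tau/D=o(1)$ and $\tau\le N$, it follows that $\Ep y_Q^2\lesssim\rho^2\tau/D$ and $\Ep y_\nu^2\lesssim H_\nu^2\tau/N$. Hence, conditionally,
\[
\Ep\mu_i^2\lesssim\frac{\tau\rho^4}D+\frac\tau N\cdot\frac1D\sum_Qb^2H_Q^2 .
\]
Now average over the history. Lemma~\ref{lem:regular} and \eqref{eq:scales} give
\[
\Ep_0(b^2H_Q^2\1_{\mathcal R_i})\lesssim\rho^4n/D+b^4(\log n)^2\lesssim\rho^4(n/D+1).
\]
Since $N\ge\max\{n,D\}$, the lemma follows.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:testing}]
By Lemma~\ref{lem:leak}, \eqref{eq:pairs}, and $\tau\le m$, we have $\Ep_0\sum_i\mu_i^2\1_{\mathcal R_i}\lesssim a^4$. Lemma~\ref{lem:regular} and Markov's inequality give
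\[
\Pp_0\Bigl(\sum_i\mu_i^2>a^2\Bigr)\lesssim a^2+o(1).
\]
Let $W$ be the product in \eqref{eq:LR}, stopped just before the running sum of the $\mu_i^2$ exceeds $a^2$. In our order of revelation, $\mu_i$ is known before $Z_i$, which has conditional mean zero and variance $v$. Therefore $\Ep_0W=1$ and $\Ep_0W^2\le e^{va^2}$. It follows that
\[
\TV(\overline\Pp,\Pp_0)=\Ep_0\Bigl(1-\frac{d\overline\Pp}{d\Pp_0}\Bigr)_+
\le\Pp_0\Bigl(\sum_i\mu_i^2>a^2\Bigr)+\bigl(e^{va^2}-1\bigr)^{1/2}.
\]
This is at most $\eta$ for small $a$ and large $n$. The separation is \eqref{eq:separation}.
\end{proof}

\subsection{Consequences for confidence sets}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Fix $0<\eta<1-2\alpha-\alpha'$, and apply Theorem~\ref{thm:testing} with any $t\in(s,S)$. Let $E$ be the event that $p_0\in C_n$ and $\diam(C_n)<c_0\rho_{n,\tau}(s)$. Since $p_0\in\F_t$, no $f_\vartheta$ is covered on $E$. Honesty gives $\overline\Pp(E)\le\alpha+o(1)$, and so $\Pp_0(E)\le\alpha+\eta+o(1)$. Coverage of $p_0$ now yields
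\begin{equation}\label{eq:reduction}
\liminf_{n\to\infty}\Pp_0\{\diam(C_n)\ge c_0\rho_{n,\tau}(s)\}\ge1-2\alpha-\eta>\alpha'.
\end{equation}

The term $\eps_n(\beta)$ comes from the standard Fano argument under the uniform design. Take $D=2^{Jd}\asymp n^{d/(2\beta+d)}$ and the functions $p_0+aD^{-\beta/d}\sum_Q\sigma_Q\psi_Q$, which lie in $\F_\beta$ for small $a$. The Varshamov--Gilbert bound selects at least $2^{D/8}$ of them at mutual distances at least $c_1a\eps_n(\beta)$, for a constant $c_1>0$. Their pairwise Kullback--Leibler divergences are $O(a^2D)$. By Fano's inequality, for small $a$ no rule identifies the true member with average probability above $\eta+o(1)$. A set of diameter less than $c_1a\eps_n(\beta)$ that covers the truth does identify it. Hence, at some member,
\[
\Pp\{\diam(C_n)\ge c_1a\eps_n(\beta)\}\ge1-\alpha-\eta-o(1).
\]
Together with \eqref{eq:reduction}, this proves the claim with $c_\beta=\min\{c_0,c_1a\}$. When $\tau=1$, both diameter bounds were obtained under the independent uniform design.
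\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
For (i), use a case of Proposition~\ref{prop:residual} with $\varrho\asymp\rho_{n,\tau}$, take the center $p_0$ and $\zeta=\alpha$, and reject when $T>K\varrho^2$. The two inequalities in \eqref{eq:twosided} control the two errors when $L$ is large. Impossibility for small $L$ follows from Theorem~\ref{thm:testing} with $\eta<1-2\alpha$.

For (ii), let $C_n^{(s)}$ and $C_n^{(t)}$ be the balls of Theorem~\ref{thm:main}(i) with base smoothness $s$ and $t$, and with both error levels equal to $\min\{\alpha,\alpha'\}/4$. Let $\widehat a$ and $\widehat R$ be the center and radius of $C_n^{(s)}$. Report $C_n^{(t)}$ if $\dist(\widehat a,\F_t)+\widehat R<L\rho_{n,\tau}$, and report $C_n^{(s)}$ otherwise.

If $f$ is in the separated class and $C_n^{(s)}$ covers it, we report $C_n^{(s)}$, which has diameter $O(\eps_n(s))$. If $f\in\F_t$, both balls cover it with the required probability. In that case $\dist(\widehat a,\F_t)+\widehat R\le2\widehat R$, and $C_n^{(s)}$ has diameter $O(\rho_{n,\tau})$. For large $L$ we therefore report $C_n^{(t)}$, which has diameter $O(\eps_n(t))$. A union bound gives the stated error levels.

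Conversely, if $L\le c_0$, the alternatives of Theorem~\ref{thm:testing} lie in the separated class. The proof of \eqref{eq:reduction} then applies and rules out a diameter $o(\rho_{n,\tau})$ over $\F_t$.
\end{proof}

\appendix

\section{Function spaces and approximation}\label{app}

Fix a boundary-corrected orthonormal wavelet basis on $[0,1]^d$ whose regularity and number of vanishing moments exceed $S$. Let $J_0$ be its coarsest level. Write $h_{\mathrm c}$ for the projection of $h$ onto the coarsest scaling space, and $h_j$ for its projection onto the detail space at level $j$. The norm used in the paper is
\[
\norm h_{\mathbb B^\beta_{2,\infty}}=2^{J_0\beta}\normtwo{h_{\mathrm c}}+\sup_{j\ge J_0}2^{j\beta}\normtwo{h_j}.
\]
It increases with $\beta$, and a constant $p$ has norm $2^{J_0\beta}|p|$. For $0<\beta<S$ it is equivalent to
\[
\normtwo h+\sup_{0<u\le1}u^{-\beta}\omega_S(h,u)_2,
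\]
where $\omega_S$ is the $L^2$ modulus of smoothness of order $S$; see \cite[Section~4.3]{GN}.

Whitney's inequality, summed over the cubes of $\Q_j$, gives $\normtwo{h-P_jh}\lesssim\omega_S(h,2^{-j})_2$; see \cite{DP}. This is \eqref{eq:approx}. The first bound in \eqref{eq:kernel} follows by rescaling a fixed orthonormal polynomial basis on the unit cube, and the second follows from Cauchy--Schwarz.

Finally, fix $\chi\in C_c^\infty(\R^d)$ and let $h=\sum_\nu t_\nu\chi(2^j\cdot-\nu)$ with $|t_\nu|\le1$. The supports have bounded overlap, so $h$ is bounded and its derivatives of order $S$ are $O(2^{jS})$. Hence $\omega_S(h,u)_2\lesssim\min\{1,(2^ju)^S\}$, and
\begin{equation}\label{eq:bumps}
\norm h_{\mathbb B^\beta_{2,\infty}}\lesssim2^{j\beta},\qquad0<\beta<S .
\end{equation}

\end{document}
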